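# The Exact Detection Boundary for Differential Abundance Tests in Sparse Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential abundance in compositional data is defined relative to an unknown majority of unchanged components. When most counts are zero, this reference is hard to locate. Its uncertainty then limits the power of every test, even for components that are measured with negligible error. We determine the limit exactly, as an explicit function of the abundance profile. Take $d$ components of nearly equal background abundance, $n$ reads per group, and a fraction $\epsilon_0$ of differential components. A test that is valid under the majority assumption can detect, in an abundant component, a log fold change of
$$\sqrt{\frac{8d}{n\log d}}\;\arcsin\sqrt{\frac{\epsilon_0}{1-\epsilon_0}},$$
and asymptotically no less. A single test attains the boundary without knowing the profile or $\epsilon_0$. It controls the family-wise error rate in finite samples under arbitrary dependence between components. The boundary is exact when sequencing noise dominates biological variation, including designs in which almost all components are never observed. When biological variation is not negligible, we obtain the minimax rate for estimating the reference.

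## 1 Introduction

A sequencing experiment measures proportions, so a change in one taxon or gene moves the measurements of all the others. The usual remedy is to assume that most components are unchanged and to use them as a benchmark. This assumption underlies normalization in RNA sequencing (Robinson and Oshlack, 2010; Anders and Huber, 2010) and many microbiome tests (Mandal et al., 2015; Lin and Peddada, 2020; Brill et al., 2022).

Wang (2021) formulated the task as a reference-based hypothesis, showed that a majority of unchanged components identifies it, and proposed the robust differential abundance (RDB) test. Zero counts were the main motivation: 82.5% of the entries in that paper's gut microbiome data are zero. The RDB test is well defined on such data. Its error guarantee, however, is asymptotic and requires weak dependence and $O(\sqrt d)$ differential components. Under these conditions an unknown reference costs essentially nothing.

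The identification condition allows far more, and there the cost is real. If half of the components are barely observed, a majority vote says little about the others. This raises three questions. (i) How small a change can any valid test detect? (ii) How does the answer depend on the abundances and on the number of differential components? (iii) Can one test attain it without knowing either?

This paper answers all three, including the constant. We define a *resolution* $\Delta$ through an explicit optimization problem in the abundances. We construct a test with finite-sample error control that detects changes just above $\Delta$ (Theorems 1 and 2), and we prove that no valid test detects changes just below it (Theorem 3). Theorem 4 combines these results and also gives the exact minimax error of normalization. Rare components turn out to be informative collectively. With equal abundances, the reference can be recovered even when the proportion of components that receive any read tends to zero.

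## 2 Model and Reference-based Hypothesis

### 2.1 Model and Notation

We use the model of Wang (2021) with a balanced design. Each group $k=1,2$ has $m$ samples, and all samples are independent. Sample $j$ has a latent composition $P_{k,j}\sim\pi_k$ on $d\ge3$ components, and we observe
$$N_{k,j}\mid P_{k,j}\sim \text{multinomial}(N,P_{k,j}).$$
Write $n=mN$ and $Q_{k,i}=\mathbb E P_{k,j,i}$. The *abundance* of component $i$ is $q_i=Q_{1,i}+Q_{2,i}$, assumed positive. We call $q=(q_i)$ the *profile* and order it as $q_{(1)}\ge\dots\ge q_{(d)}$, with median $\bar q=q_{(\lceil d/2\rceil)}$.

Biological variation is restricted only by a known bound $V\ge0$:
$$\operatorname{var}(P_{k,j,i})\le VQ_{k,i}^2 .\tag{1}$$
Components may be arbitrarily dependent. The case $V=0$, $m=1$ is the classical comparison of two libraries.

The reference set $I_0=\{i:Q_{1,i}=bQ_{2,i}\}$ has more than $d/2$ elements for some unknown $b>0$, and $I_1$ is its complement. We test $H_i:i\in I_0$ for all $i$. For $\epsilon\le1/2$, let $\mathcal M(\epsilon)$ be the set of these models with $|I_1|\le\epsilon d$. Thus $\mathcal M(1/2)$ imposes only the majority assumption and (1).

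We express ratios as angles in $[0,\pi/2]$:
$$\tan^2\theta_i=Q_{1,i}/Q_{2,i},\qquad \tan^2\theta=b .$$
The effect size of component $i$ is $|\theta_i-\theta|$. Near $b=1$, a small log fold change is, to first order, four times the effect size. We write $\kappa(t)=\min(t,\pi/2)$, and $\mathrm i$ is the imaginary unit.

### 2.2 Resolution of the Reference-based Hypothesis

For $\epsilon,\epsilon'>0$, define $\Delta(\epsilon,\epsilon')$ as the supremum of the $x\ge0$ for which there are $p_i,p_i'\in[0,1]$ with
$$\frac1d\sum_ip_i\ge1-\epsilon,\qquad \frac1d\sum_ip_i'\ge1-\epsilon',$$
$$(1-p_i)(1-p_i')\ \ge\ p_ip_i'\,\sin^2\kappa\big(x\sqrt{nq_i\log d}\big)\quad\text{for all } i.\tag{2}$$
One may think of two competing references at angle $x$ from each other. A component of abundance $q_i$ belongs to the first with probability $p_i$ in one scenario, and to the second with probability $p_i'$ in another. Constraint (2) will turn out to describe exactly when the two scenarios can produce indistinguishable data. For fixed $x$, the constraints are convex.

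**Proposition 1.** *Let $\epsilon+\epsilon'<1$.*

*(a) With $\ell=\lfloor(\epsilon+\epsilon')d\rfloor+1$ and any $\delta>0$,*
$$\Delta(\epsilon,\epsilon')\le\frac{\pi/2}{\sqrt{nq_{(\ell)}\log d}},\qquad \Delta(\epsilon+\delta,\epsilon'+\delta)\ge\frac{\delta}{\sqrt{nq_{(\ell)}\log d}} .$$
*Moreover, $\Delta(\epsilon,\epsilon')\ge c\sqrt{d/(n\log d)}$ for every profile, where $c=c(\epsilon,\epsilon')>0$.*

*(b) The value $\Delta(\epsilon,\epsilon)$ is the root $x$ of*
$$\frac1d\sum_i\frac{1}{1+\sin\kappa(x\sqrt{nq_i\log d})}=1-\epsilon .$$
*If $q_i=2/d$ for all $i$, then*
$$\Delta(\epsilon,\epsilon')=\sqrt{\frac d{2n\log d}}\;\arcsin\sqrt{\frac{\epsilon\epsilon'}{(1-\epsilon)(1-\epsilon')}} .$$

*(c) Under Assumption 2 in the Appendix, $\Delta(\epsilon,\epsilon')\asymp(n\bar q\log d)^{-1/2}$ and*
$$\lim_{\delta\to0}\limsup_{d\to\infty}\frac{\Delta(\epsilon+\delta,\epsilon'+\delta)}{\Delta(\epsilon-\delta,\epsilon'-\delta)}=1 .$$

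Assumption 2 says that most abundances are within a constant factor of their median. It holds for Zipf profiles and for log-normal quantile profiles with fixed shape parameters. Theorems 1–3 do not need it.

### 2.3 Existing Methods for Reference-based Hypothesis

RDB chooses its testing direction from the median of componentwise statistics. If $n=o(d)$, at most $2n=o(d)$ components are observed. The median of any statistic computed from a component's own counts is then just its value on a row of zeros. A different way of pooling is needed.

The closest theory concerns the empirical null of Efron (2004), which Jin and Cai (2007) estimated by Fourier methods. For $d$ independent Gaussian observations with a common variance, Kotekal and Gao (2024) found the minimax rate for the null mean. It is of order $1/\sqrt{\log d}$ under constant contamination. Wang, Chai and Gao (2026) found the optimal order of the length of adaptive confidence intervals. We borrow three ideas from these two papers: bounding the modulus of the contaminating characteristic function, accepting a candidate when a compatible mixing distribution exists, and matching characteristic functions on an interval to prove lower bounds. Their results concern rates for equally precise Gaussian observations. Ours give exact constants for counts with unknown, unequal and possibly vanishing means.

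Learning from $d/\log d$ draws is familiar from the estimation of unseen species (Valiant and Valiant, 2011; Wu and Yang, 2019; Raghunathan et al., 2017). We take Poissonization and the use of approximate probability vectors in lower bounds from that literature. Testing over a confidence set for a nuisance parameter follows Berger and Boos (1994).

## 3 Differential Abundance Test at the Resolution Limit

### 3.1 Noiseless Case

We first explain informally where (2) comes from. Represent component $i$ by the point of the plane whose coordinates are the square roots of its two expected counts. The reference components lie on one ray from the origin.

A Poisson count with mean $y^2$ yields an unbiased estimate of $\cos(\omega y)$ whose size is at most about $e^{\omega^2/8}$. Averaging over $d$ components therefore reveals the Fourier transform of the point cloud up to frequency $2\sqrt{\log d}$. Suppose that this part of the transform were known exactly.

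Take two rays at a small angle $x$, and consider the components of abundance $q_i$. In units of $(2\sqrt{\log d})^{-1}$, the rays pass them at transverse positions $\pm t$, where $t\approx x\sqrt{nq_i\log d}$. Suppose that one probability measure has mass $p$ at $-t$, another has mass $p'$ at $t$, and their transforms agree on $[-1,1]$. Then
$$|pe^{-\mathrm i\kappa(t)}-p'e^{\mathrm i\kappa(t)}|\le(1-p)+(1-p'),$$
which is (2). The proofs show that this restriction holds at all abundances simultaneously, and that the data impose no other.

### 3.2 Finite Sample Size

Fix a level $\alpha\in(0,1)$ and a bound $\epsilon\le1/2$, with default $\epsilon=1/2$. Put $\alpha'=\alpha/5$ and
$$\nu=N-\sqrt{2N\log(2m/\alpha')},\qquad \tau^2=\frac V{m\alpha'},\qquad R=\sqrt{2\log(4d/\alpha')}+\tau\sqrt{2m\nu}.$$
We require $\nu>0$. For $y\ne0$ in the positive quadrant, define $\phi(y)$ by $y=|y|(\sin\phi(y),\cos\phi(y))$. For a measure $G$ on the quadrant, let
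$$F_G(\omega)=\int\cos(\omega_1y_1)\cos(\omega_2y_2)\,dG(y).$$
The test has four steps.

**(a)** For each sample, draw an independent $M_{k,j}\sim\text{Poisson}(\nu)$ and keep $\min(M_{k,j},N)$ of its reads, chosen at random. Let $X_{k,i}$ be the retained counts, summed over the samples in group $k$.

**(b)** Let $\Gamma=\{\omega\in(d\sqrt n)^{-1}\mathbb Z^2:|\omega|\le2\sqrt{\log d}\}$. For $\omega\in\Gamma$, compute
$$\hat F(\omega)=\frac1d\sum_ig_{X_{1,i}}(\omega_1)\,g_{X_{2,i}}(\omega_2),\qquad g_x(s)=\sum_{l=0}^x\frac{x!}{(x-l)!}\frac{(-s^2)^l}{(2l)!},$$
and the tolerance
$$\eta(\omega)=(2+|\omega|)\,e^{|\omega|^2/8}\sqrt{2\log(2|\Gamma|/\alpha')/d}.$$

**(c)** Call $\vartheta\in[0,\pi/2]$ *compatible* if there are a probability measure $G$ on $[0,\sqrt n]^2$ and a measure $G_0\le G$ of mass at least $1-\epsilon$ such that
$$|F_G-\hat F|\le\eta\ \text{ on }\Gamma,\qquad \int_{y\ne0}\sin^2(\phi(y)-\vartheta)\,dG_0(y)\le\tau^2 .\tag{3}$$
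We call $(G,G_0)$ a *witness* for $\vartheta$. Finding one is a linear feasibility problem. Let $\mathcal C$ be the smallest closed interval containing all compatible angles, or $[0,\pi/2]$ if there are none.

**(d)** Reject $H_i$ if $\hat y_i=(\sqrt{X_{1,i}},\sqrt{X_{2,i}})$ is at distance more than $R$ from the cone of rays with angles in $\mathcal C$. Let $\hat I_1$ be the set of rejections.

### 3.3 Family-wise Error Rate Control

**Theorem 1.** *For every model in $\mathcal M(\epsilon)$ and all $d,m,N$ with $\nu>0$,*
$$\mathbb P\big(\theta\in\mathcal C\ \text{ and }\ \hat I_1\cap I_0=\emptyset\big)\ge1-\alpha .$$

No condition is placed on the profile, on the number of zeros, or on the dependence between components.

### 3.4 Power Analysis

From now on $d\to\infty$, and the other parameters may depend on $d$ unless they are said to be fixed. Fix $B\ge2$.

**Theorem 2.** *Let Assumption 1 in the Appendix hold. Fix $0<\epsilon_0\le\epsilon\le1/2$ and $\delta>0$. There is a constant $C=C(\delta)$ with the following property. Take any sequence of models in $\mathcal M(\epsilon_0)$ with $1/B\le b\le B$, and put*
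$$x(e)=\max\{\Delta(e+\delta,\epsilon+\delta),\,C\tau\}.$$
*If $x(\epsilon_0)\to0$, then for all large $d$, with probability at least $1-\alpha$, we have*
$$\theta\in\mathcal C\subset[\theta-x(\epsilon_0),\ \theta+x(\epsilon_0)],$$
*and $H_i$ is rejected whenever*
$$|\theta_i-\theta|>x(\epsilon_0)+\frac{\pi R}{\sqrt{m\nu q_i}} .\tag{4}$$
*If also $x(\epsilon)\to0$, then on the same event $\mathcal C$ has length at most $x(\epsilon)$.*

The first term in (4) is the price of the unknown reference. The second reflects the component's own noise. For $V=0$ it has the usual Bonferroni order $\sqrt{\log(d/\alpha)/(nq_i)}$.

## 4 Optimality of the Test

### 4.1 Lower Bound

The lower bound is local to a given profile $q$. Let $\mathcal L_\delta(\epsilon)$ be the set of models in $\mathcal M(\epsilon)$ with $1/B\le b\le B$ whose profile $\tilde q$ satisfies $|\tilde q_i/q_i-1|\le\delta$ for all but $\delta d$ indices. In this section, $\Delta$ is computed from $q$.

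**Theorem 3.** *Fix $\epsilon_0,\epsilon\in(0,1/2]$ and $0<\delta<\min(\epsilon_0,\epsilon)$. Take any sequence of profiles and designs with $x=\Delta(\epsilon_0-\delta,\epsilon-\delta)\to0$. There are priors $\Pi$ on $\mathcal L_\delta(\epsilon_0)$ and $\Pi'$ on $\mathcal L_\delta(\epsilon)$, supported on models without biological variation, such that the following hold.*

*(a) The total variation distance between the two laws of the data tends to zero.*

*(b) For some number $\theta^\circ$, we have $\theta<\theta^\circ-x/2$ under $\Pi$ and $\theta>\theta^\circ+x/2$ under $\Pi'$.*

*(c) Component 1 has abundance at least $c(\delta)>0$. It is non-differential under $\Pi'$, and $\theta_1-\theta>x$ under $\Pi$.*

### 4.2 Exact Detection Boundary

**Theorem 4.** *Let Assumptions 1 and 2 hold. Fix $0<\epsilon_0\le\epsilon\le1/2$ with $\epsilon_0<1/2$, and suppose that $\Delta=\Delta(\epsilon_0,\epsilon)\to0$. Let $q^*\to0$ satisfy*
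$$\frac{\log d}n+\frac Vm=o(q^*\Delta^2),$$
*and call a component abundant if its abundance is at least $q^*$. For every $\zeta\in(0,1)$ and every sufficiently small $\delta>0$, the following hold.*

*(a) Run the test of Section 3.2 at a level tending to zero slowly enough. With probability tending to one, uniformly over $\mathcal L_\delta(\epsilon_0)$, it rejects every abundant component with $|\theta_i-\theta|\ge(1+\zeta)\Delta$.*

*(b) Take any test with family-wise error rate at most $\alpha$ over $\mathcal M(\epsilon)$. Some model in $\mathcal L_\delta(\epsilon_0)$ has an abundant component with $|\theta_i-\theta|\ge(1-\zeta)\Delta$ that is rejected with probability at most $\alpha+o(1)$.*

*(c) Let $\epsilon_0=\epsilon$. At the level in (a), the midpoint of $\mathcal C$ is within $(1+\zeta)\Delta/2$ of $\theta$ with probability tending to one, uniformly over $\mathcal L_\delta(\epsilon)$. Every estimator errs by at least $(1-\zeta)\Delta/2$ with probability at least $1/2-o(1)$ at some model in this class.*

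By Proposition 1, a suitable $q^*$ exists exactly when $VN\bar q\log d\to0$. For $V\asymp1$, this is the regime in which a typical component is zero in almost every sample. For $V=0$, the condition on $q^*$ reads $q^*\gg\bar q\log^2d$.

**Example 1.** Let $q_i=2/d$ and $b\to1$. With $\epsilon=1/2$, Theorem 4 and Proposition 1(b) give the boundary stated in the abstract. If $\epsilon_0$ is known, the minimax error for $\log b$ is asymptotically
$$\sqrt{\frac{2d}{n\log d}}\;\arcsin\frac{\epsilon_0}{1-\epsilon_0}.$$
The constant stays bounded as $\epsilon_0$ approaches $1/2$. At $\epsilon_0=0.1$, relying on the majority assumption instead of the known bound multiplies the detection boundary by $\arcsin(1/3)/\arcsin(1/9)\approx3.05$. All of this applies when $d/\log d\ll n\ll d$, so that almost no component is observed.

### 4.3 Biological Variation

**Proposition 2.** *Fix $\epsilon,\delta\in(0,1/2]$. For all large $d$, every profile and every depth $N$, each estimator of $\theta$ errs by at least $c(\delta)\sqrt{\min(V,1)/m}$ with probability at least $1/4$ at some model in $\mathcal L_\delta(\epsilon)$.*

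Now let Assumptions 1 and 2 hold, with $V$ bounded, $\epsilon<1/2$ and $\delta$ small. Theorems 2 and 3 and Proposition 2 show that the minimax rate in probability for $\theta$ over $\mathcal L_\delta(\epsilon)$ is
$$(n\bar q\log d)^{-1/2}+(V/m)^{1/2},$$
whenever this quantity tends to zero.

The condition $n\bar q\log d\to\infty$ is also necessary for uniform consistency. Suppose it fails along a subsequence while some estimator has error at most $s_d\to0$ with probability tending to one. Multiply $N$ by a slowly growing integer, so that $x\to0$ and $x/s_d\to\infty$ in Theorem 3. Discarding the extra reads and applying the estimator contradicts that theorem.

## 5 Concluding Remarks

The majority assumption identifies the reference, and $\Delta$ measures how precisely the reads locate it. By Proposition 1(a), its order is governed by the component of abundance rank about $(\epsilon_0+\epsilon)d$. Reads spent on the few dominant components do not improve it.

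The results have limits. The constant is not determined when biological variation is comparable to sequencing noise, or when the fraction of differential components tends to zero. The test needs the bound $V$. Finally, the approximations in the power analysis converge slowly. The test is designed to attain the asymptotic boundary, and we make no claim about its power at moderate $d$.

## Appendix

### A.1 Technical Assumptions and Notation

**Assumption 1.** $\log(n/\alpha)=O(\log d)$ and $N/\log d\to\infty$.

**Assumption 2.** For every $\zeta>0$ there is $K$ such that, for all large $d$, all but $\zeta d$ of the $q_i$ lie in $[\bar q/K,K\bar q]$.

For $t,p,p'\ge0$, define
$$\Lambda(t,p,p')=\tfrac12\big\{p+p'+|pe^{\mathrm i\kappa(t)}-p'e^{-\mathrm i\kappa(t)}|\big\}.$$
The squared modulus equals $(p-p')^2+4pp'\sin^2\kappa(t)$. This gives the following facts.

- $\Lambda\le1$ if and only if $p,p'\le1$ and $(1-p)(1-p')\ge pp'\sin^2\kappa(t)$.
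- $\Lambda$ is convex and positively homogeneous in $(p,p')$.
- $\Lambda$ increases from $\max(p,p')$ at $t=0$ to $p+p'$ at $t=\pi/2$. It is Lipschitz in $\kappa(t)$ with constant $(p+p')/2$.
- $\Lambda(ct,p,p')\le c\,\Lambda(t,p,p')$ for $c\ge1$.

Fix a smooth probability density supported in $[-1/2,1/2]$. Let $W$ be the squared modulus of its characteristic function, and put $W_\gamma(u)=W(\gamma u)$. Then $W_\gamma$ is a Schwartz function and is the characteristic function of a law on $[-\gamma,\gamma]$. Also $0\le W_\gamma\le1$ and $W_\gamma(u)\ge1-\gamma^2u^2/2$.

### A.2 Proof of Theorem 1

Put each sample's reads in random order and extend them to an infinite sequence of independent draws from $P_{k,j}$. Pool the first $M_{k,j}$ draws of each sample. Given the compositions, these ideal counts are independent Poisson variables with means $\lambda_{k,i}=\nu\sum_jP_{k,j,i}$. Define
$$y_i=(\sqrt{\lambda_{1,i}},\sqrt{\lambda_{2,i}}),\qquad y_i^\circ=\sqrt{m\nu}\,(\sqrt{Q_{1,i}},\sqrt{Q_{2,i}}),$$
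and let $G^*$ be the empirical distribution of the $y_i$. Consider five events, with $\hat F$ and $\hat y_i$ computed from the ideal counts.

1. $M_{k,j}\le N$ for all $k,j$. On this event the ideal and retained counts coincide.
2. $|\hat F-F_{G^*}|\le\eta$ on $\Gamma$.
3. $d^{-1}\sum_i|y_i-y_i^\circ|^2/|y_i^\circ|^2\le\tau^2$.
4. $\sum_i|y_i-y_i^\circ|^2\le2m\nu\tau^2$.
5. $|\hat y_i-y_i|^2\le2\log(4d/\alpha')$ for all $i$.

Each fails with probability at most $\alpha'$. For event 1, use the Chernoff bound $\mathbb P(M_{k,j}>N)\le e^{-(N-\nu)^2/(2N)}$. For event 2, use Lemma 1 and Hoeffding's inequality, given the compositions. For events 3 and 4, the inequality $\mathbb E(\sqrt\lambda-\sqrt{\mathbb E\lambda})^2\le\operatorname{var}(\lambda)/\mathbb E\lambda$ and (1) give $\mathbb E|y_i-y_i^\circ|^2\le(V/m)|y_i^\circ|^2$, and Markov's inequality applies. For event 5, the Chernoff bound gives $\mathbb P(|\sqrt X-\sqrt\lambda|>s)\le2e^{-s^2}$ for $X\sim\text{Poisson}(\lambda)$.

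Let $\mathcal E$ be the intersection of the five events, and work on $\mathcal E$. For $y_i\ne0$ we have $|\sin(\phi(y_i)-\theta_i)|\le|y_i-y_i^\circ|/|y_i^\circ|$. So $G^*$, together with its part coming from $I_0$, is a witness for $\theta$. Moreover, $|\hat y_i-y_i^\circ|\le R$ for all $i$. For $i\in I_0$, the point $y_i^\circ$ lies on the ray with angle $\theta\in\mathcal C$, so $H_i$ is not rejected. ∎

### A.3 Proof of Theorem 2

We argue deterministically on $\mathcal E$. Fix $\zeta=\pi/(2J)$, where the integer $J$ is large depending only on $\delta$, and put $C=\zeta^{-2}$.

**Claim.** *Let $e\in\{\epsilon_0,\epsilon\}$ and $x=x(e)\to0$. Let $(G,G_0)$ and $(G',G_0')$ be witnesses for $\vartheta$ and $\vartheta'$. Suppose that $G_0$ has mass at least $1-e$ and that $\vartheta$ stays in a compact subset of $(0,\pi/2)$. Then $|\vartheta-\vartheta'|\le x$ for all large $d$.*

The claim implies the theorem. Taking $\vartheta=\theta$ and $e=\epsilon_0$ gives the inclusion for $\mathcal C$. All compatible angles are then within $o(1)$ of $\theta$, so the claim with $e=\epsilon$ bounds the length. Under (4), the distance from $y_i^\circ$ to the cone is at least
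$$\tfrac2\pi\,|y_i^\circ|\,\{|\theta_i-\theta|-x(\epsilon_0)\}>2R,$$
so $H_i$ is rejected.

Suppose that the claim fails. Along a subsequence, $|\vartheta-\vartheta'|>x$ and one of two cases holds.

- *Near case:* $|\vartheta-\vartheta'|\to0$. Put $a=|\vartheta-\vartheta'|/2$ and $\bar\vartheta=(\vartheta+\vartheta')/2$.
- *Far case:* $|\vartheta-\vartheta'|$ is bounded away from zero. Put $a=x$ and $\bar\vartheta=\vartheta$.

In both cases $a\to0$, $2a>x$ and $\tau\le2\zeta^2a$. We will show that $2a\le\Delta(e+\delta,\epsilon+\delta)\le x$, a contradiction.

*Step 1: rescaling.* Let $\Omega=2(\log d-\sqrt{\log d})^{1/2}$. For $|\omega|\le\Omega$,
$$\eta(\omega)=O\big(e^{-\sqrt{\log d}/2}\log d\big).$$
Rounding $\omega$ towards zero to a point of $\Gamma$ changes each of $F_G,F_{G'},F_{G^*}$ by at most $2/d$. Hence these three functions agree within $o(1/\log d)$ on $|\omega|\le\Omega$. Push all measures forward by $z=\Omega y$, keeping their names. Their support radius $\rho$ satisfies $\log\rho=O(\log d)$, so Lemma 2 applies to any two of $G,G',G^*$.

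*Step 2: shells.* For $0\le j\le J$, let $h_j(t)=(1-|\kappa(t)-j\zeta|/\zeta)_+$. These functions sum to one. Put $t_i=2a\sqrt{nq_i\log d}$ and
$$M_j=\frac1d\sum_ih_j(t_i),\qquad A_j=\int h_j(a|z|)\,dG_0,\qquad A_j'=\int h_j(a|z|)\,dG_0' .$$
Since $\nu/N\to1$ and $\tau\to0$, event 3 gives $a\Omega|y_i|=(1+o(1))t_i$ for all but $o(d)$ indices. Each $h_j$ is uniformly continuous in $\log t$. By Lemma 2(i), the integral of $h_j(a|z|)$ is therefore $M_j+o(1)$ under both $G$ and $G'$.

*Step 3: one inequality for each shell.* We show that, for an absolute constant $C_1$ and all large $d$,
$$\Lambda(j\zeta,A_j,A_j')\le(1+C_1\zeta)M_j+C_1\zeta^2 .\tag{5}$$
For $j\le1$ this follows from $\Lambda\le(1+\zeta)\max(A_j,A_j')$ and Step 2. Let $j\ge2$, so that $h_j$ vanishes on $[0,\zeta]$. Write
$$u(z)=\kappa(a|z|)\,\frac{\phi(z)-\bar\vartheta}a .$$
By (3), the nonzero points with $|\phi(z)-\vartheta|>\zeta a$ have $G_0$-mass at most $\tau^2/\sin^2(\zeta a)\le\pi^2\zeta^2$. The same bound holds for $G_0'$ and $\vartheta'$. In the rest of this proof, all $O(\cdot)$ constants are absolute.

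In the near case, assume $\vartheta<\vartheta'$; the other order is symmetric. On the support of $h_j(a|z|)$, and outside the exceptional sets, $u=-j\zeta+O(\zeta)$ under $G_0$ and $u=j\zeta+O(\zeta)$ under $G_0'$. For $\beta\in\mathbb R$, let
$$\psi_\beta(u)=W_\zeta(u)\cos\{(1-2\zeta)u-\beta\}.$$
This function is bounded by one, has spectrum in $[-1+\zeta,1-\zeta]$, and equals $\cos(u-\beta)+O(\zeta)$ for $|u|\le\pi$. Consequently,
$$\int h_j(a|z|)\psi_\beta(u(z))\,dG\ \ge\ A_j\cos(j\zeta+\beta)-(M_j-A_j)-O(\zeta M_j+\zeta^2),$$
$$\int h_j(a|z|)\psi_\beta(u(z))\,dG'\ \le\ A_j'\cos(j\zeta-\beta)+(M_j-A_j')+O(\zeta M_j+\zeta^2).$$
By Lemma 2(ii), the left sides differ by $o(1)$. This is uniform in $\beta$, because $\psi_\beta=\psi_0\cos\beta+\psi_{\pi/2}\sin\beta$. Since
$$\max_\beta\{A_j\cos(j\zeta+\beta)-A_j'\cos(j\zeta-\beta)\}=|A_je^{\mathrm ij\zeta}-A_j'e^{-\mathrm ij\zeta}|,$$
we obtain (5).

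In the far case, use $\psi=W_\zeta$, which takes values in $[0,1]$. On the support of $h_j(a|z|)$, and outside the exceptional sets, $u=O(\zeta)$ under $G_0$ and $|u|\to\infty$ uniformly under $G_0'$. The integral under $G$ is thus at least $A_j-O(\zeta M_j+\zeta^2)$. The integral under $G'$ is at most $M_j-A_j'+O(\zeta^2)$. Lemma 2(ii) and $\Lambda\le A_j+A_j'$ give (5).

*Step 4: a feasible point.* Let $(r_j,r_j')$ be $(A_j,A_j')$ divided by the right side of (5). Then $\Lambda(j\zeta,r_j,r_j')\le1$, and in particular $r_j,r_j'\le1$. Define
$$(p_i,p_i')=\frac1{1+\zeta}\sum_jh_j(t_i)\,(r_j,r_j').$$
Convexity and the Lipschitz property give $\Lambda(t_i,p_i,p_i')\le1$. Also
$$\frac{1+\zeta}d\sum_ip_i=\sum_jM_jr_j\ge\sum_j\big(A_j-C_1\zeta M_j-C_1\zeta^2\big)\ge1-e-O(\zeta).$$
The same calculation applies to $p'$, with $\epsilon$ in place of $e$. For $J$ large, the two averages are at least $1-e-\delta$ and $1-\epsilon-\delta$. Hence $2a\le\Delta(e+\delta,\epsilon+\delta)$. ∎

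### A.4 Proof of Theorem 3

Put $\gamma=\delta/100$. Constants may depend on $\delta,\epsilon_0,\epsilon$. Proposition 1(a) gives
$$nx^2\ge c\,d/\log d.\tag{6}$$

*Step 1: construction.* Let $a=(1+\gamma)x/2$ and $\Omega=2(1+3\gamma)\sqrt{\log d}$. Put $v_1=\sqrt{n(q_1+\gamma)}$ and $v_i=\sqrt{nq_i}$ for $i\ge2$. For $i\ge2$ and large $d$,
$$t_i:=\Omega v_i\tan a\le(1+6\gamma)\,x\sqrt{nq_i\log d}.$$
By compactness, the supremum defining $x$ is attained. Take pairs $(p_i,p_i')$ that attain it and divide them by $1+6\gamma$. Where $t_i\le\gamma$, increase both entries to $1/(1+\gamma)$. Then $\Lambda(t_i,p_i,p_i')\le1$ for $i\ge2$. The averages of $p$ and $p'$ are at least $1-\epsilon_0+\delta-6\gamma$ and $1-\epsilon+\delta-6\gamma$.

We choose complex numbers $U_i$ and set
$$\lambda_{1,i}=\tfrac12|v_i+U_i|^2,\qquad\lambda_{2,i}=\tfrac12|v_i-U_i|^2,\qquad S_k=\sum_i\lambda_{k,i},\qquad Q_{k,i}=\frac{\lambda_{k,i}}{S_k}.$$
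The compositions are nonrandom given the $U_i$, that is, $P_{k,j}=Q_k$. Call $i$ *low* if $U_i=-v_i\tan a$ and *high* if $U_i=v_i\tan a$. In these cases $\lambda_{1,i}/\lambda_{2,i}$ equals $\tan^2(\pi/4-a)$ and $\tan^2(\pi/4+a)$, respectively.

Under both priors, component 1 is high. Let $\mathcal T=\{i\ge2:p_i+p_i'\le1\}$. Under both priors, a fixed set of $\lfloor\sum_{\mathcal T}p_i\rfloor$ members of $\mathcal T$ are low. The others, at least $\sum_{\mathcal T}p_i'$ in number, are high.

Every remaining index has $p_i+p_i'>1$, and hence $0<t_i<\pi/2$. Let $\mu_i,\mu_i'$ be the measures of Lemma 3 for $(t_i,p_i,p_i')$. The $U_i$ are drawn independently. With probability $r=d^{-\gamma/2}$, $U_i$ is a copy of the variable $Z$ in Lemma 4. Otherwise $U_i=u/\Omega$, where $u\sim\mu_i$ under $\Pi$ and $u\sim\mu_i'$ under $\Pi'$.

*Step 2: the reference.* Under $\Pi$, the expected number of low components is at least $(1-\epsilon_0+\delta-8\gamma)d$ for large $d$. By Hoeffding's inequality, their number exceeds $(1-\epsilon_0)d$ with probability tending to one. Likewise, more than $(1-\epsilon)d$ components are high under $\Pi'$. Thus
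$$b=\tan^2(\pi/4\mp a)\,S_2/S_1,$$
with the upper sign under $\Pi$ and the lower sign under $\Pi'$.

By Lemma 3, $\mathbb E|U_i|^2=O(1/\log d)$ uniformly over the random $U_i$. With (6), this gives $\sum_i\mathbb E|U_i|^2=O(nx^2)$. Therefore
$$S_1+S_2=\sum_i(v_i^2+|U_i|^2)=(2+\gamma)\,n\,\{1+O_P(x^2)\}.$$
The difference $S_1-S_2=2\sum_iv_i\operatorname{Re}U_i$ has the same mean $D$ under both priors, since $\mu_i$ and $\mu_i'$ have equal means. The Cauchy–Schwarz inequality gives $D=O(nx)$. The variance of the difference is $O(n)=o(n^2x^2)$.

Using $\log\tan^2(\pi/4+s)=4s+O(s^3)$, we find
$$\theta=\theta^\circ\mp a+o_P(x),\qquad\theta_1=\theta^\circ+a+o_P(x),\qquad\theta^\circ=\frac\pi4-\frac D{2(2+\gamma)n}.$$
Since $2a=(1+\gamma)x$, the inequalities in (b) and (c) hold with probability tending to one. Also $b\to1$ in probability, and component 1 belongs to the reference under $\Pi'$.

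*Step 3: the profile.* Uniformly in $i$,
$$\tilde q_i=\{1+o_P(1)\}\,\frac{v_i^2+|U_i|^2}{n(1+\gamma/2)} .$$
So, with probability tending to one, $\tilde q_1\ge\gamma/2$, and $|\tilde q_i/q_i-1|\le\delta$ for every $i\ge2$ with $|U_i|\le\gamma v_i$.

The last inequality holds on $\mathcal T$ for large $d$. Outside $\mathcal T$, if $t_i>\gamma$, it fails with probability at most $r+O(a^2)$, because $|u|/(\Omega v_i)=|u|\tan a/t_i$. If $t_i\le\gamma$, the component is low or high with probability at least $1-3\gamma$. Hence at most $4\gamma d$ indices are exceptional, with probability tending to one.

*Step 4: indistinguishability.* First observe independent Poisson counts with means $\lambda_{k,i}$. Under each prior, the $d$ pairs of counts are independent. Their laws agree for $i\in\mathcal T\cup\{1\}$.

For any other $i$, let $\sigma$ be the image of $\mu_i-\mu_i'$ under $u\mapsto u/\Omega$. Its Fourier transform vanishes on $[-T,T]$ with $T=2(1+\gamma)\sqrt{\log d}$, because $(1+3\gamma)(1-\gamma)\ge1+\gamma$. Apply Lemma 4 with an integer $L$ such that $(1-3/L)(1+\gamma)\ge1$. The two probability mass functions differ pointwise by at most $O(d^{-(1+\gamma)/2})\,\mathbb E\mathsf p_Z$, and both are at least $r\,\mathbb E\mathsf p_Z$. Their $\chi^2$ divergence is therefore $O(d^{-1-\gamma/2})$, uniformly in $i$. The divergence between the product laws tends to zero.

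Since $S_k=\{1+\gamma/2+o_P(1)\}n$ and $n\to\infty$, both Poisson totals exceed $n$ with probability tending to one. On that event, choose $n$ reads at random from each group and divide them into $m$ samples. Given the $U_i$, this produces data from the multinomial model. This proves (a) for the priors constructed so far.

Finally, condition each prior on the events of Steps 2 and 3. This changes the total variation distance by $o(1)$ and makes all the assertions hold surely. ∎

### A.5 Proof of Theorem 4

Let $\tilde\Delta$ be the resolution for the profile of a model in $\mathcal L_\delta(\epsilon_0)$. Setting $p_i=p_i'=0$ at the exceptional indices shows that
$$\tilde\Delta(\epsilon_0+\delta,\epsilon+\delta)\le(1-\delta)^{-1/2}\Delta(\epsilon_0+2\delta,\epsilon+2\delta).$$
By Proposition 1(c), for small $\delta$ and large $d$ the right side is at most $(1+\zeta/2)\Delta$, and $\Delta(\epsilon_0-\delta,\epsilon-\delta)\ge(1-\zeta)\Delta$.

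If the level tends to zero slowly enough, then $\tau=o(\Delta)$ and $R/\sqrt{m\nu q^*}=o(\Delta)$. Theorem 2 now gives (a) and the upper bound in (c). These are uniform because that theorem holds along every sequence of models.

For (b), a valid test rejects $H_1$ with probability at most $\alpha$ under $\Pi'$. By Theorem 3(a), it does so with probability at most $\alpha+o(1)$ under $\Pi$. For the lower bound in (c), an estimator with error below $x/2$ identifies the prior by its position relative to $\theta^\circ$. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $t_i=x\sqrt{nq_i\log d}$.

(a) If $t_i\ge\pi/2$ for $\ell$ indices, then $p_i+p_i'\le1$ at those indices. This contradicts $\sum_i(2-p_i-p_i')\le(\epsilon+\epsilon')d$, and proves the first bound.

For the second, take $(p_i,p_i')=(\epsilon',\epsilon)/(\epsilon+\epsilon')$ on the $\ell-1$ most abundant components. On the others, $t_i\le\delta$, and we take $p_i=p_i'=1/(1+\delta)$. The last assertion follows by applying this bound at $(\epsilon/2,\epsilon'/2)$ with $\delta=\min(\epsilon,\epsilon')/2$ and using $q_{(\ell)}\le2/\ell$.

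(b) We have $\Lambda(t,p,p')\ge\frac12(p+p')\{1+\sin\kappa(t)\}$, with equality when $p=p'$. This gives the first formula. For equal abundances, convexity allows constant $p_i$ and $p_i'$. The best choice is $p_i=1-\epsilon$ and $p_i'=1-\epsilon'$, and (2) gives the second formula.

(c) The order of $\Delta$ follows from the two bounds in (a). Put $2c_0=1-\epsilon-\epsilon'$. Let $2\delta\le c_0$, and take feasible pairs at $x=\Delta(\epsilon+\delta,\epsilon'+\delta)$. The average of $p_i+p_i'-1$ is at least $c_0$. So at least $c_0d/2$ indices have $p_i+p_i'\ge1+c_0/2$, and these have $t_i<\pi/2$. By Assumption 2, at least $c_0d/4$ of them also have $t_i\ge c_1$, where $c_1>0$ does not depend on $\delta$ or $d$.

Fix $\zeta\in(0,1)$. On the compact set
$$\{c_1\le t\le\pi/2,\quad p+p'\ge1+c_0/2,\quad \Lambda(t,p,p')\le1\},$$
we have $pp'>0$, and hence $\Lambda((1-\zeta)t,p,p')\le1-c_\zeta$ for some $c_\zeta>0$. Replace $x$ by $(1-\zeta)x$ and divide these pairs by $1-c_\zeta$. Constraint (2) still holds, and both averages increase by at least $c_\zeta c_0^2/8$. For small $\delta$, it follows that $\Delta(\epsilon-\delta,\epsilon'-\delta)\ge(1-\zeta)x$. ∎

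*Proof of Proposition 2.* Let $P=Yq/2+(1-Y)e_1$, where $e_1$ is the first vertex of the simplex. In group 2, take $Y=1-\delta$. In group 1, take $Y=1-\delta\pm s$ with probabilities $(1\pm\xi)/2$, where $s=\delta\sqrt{\min(V,1)}/2$.

Compare $\xi=0$ with $\xi=1/(2\sqrt m)$. In both models, all components $i\ge2$ belong to the reference, with $b=1+s\xi/(1-\delta)$. Condition (1) holds because $\operatorname{var}(Y)\le s^2$, $\mathbb EY\ge1/2$ and $Q_{k,1}\ge\delta/2$. Both models therefore lie in $\mathcal L_\delta(\epsilon)$, and their values of $\theta$ differ by at least a constant times $s/\sqrt m$.

Even if the $Y$'s were observed, the Kullback–Leibler divergence would be at most $m\xi^2=1/4$. The total variation distance is thus below $1/2$, and the two-point bound applies. ∎

### A.7 Technical Lemmas

**Lemma 1.** *If $X\sim\text{Poisson}(\lambda)$, then $\mathbb Eg_X(s)=\cos(s\sqrt\lambda)$. For all integers $x\ge0$,*
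$$g_x(s)^2\le(2+|s|)\,e^{s^2/4}.$$

*Proof.* The first assertion follows from the factorial moments of $X$. In terms of the physicists' Hermite polynomials, $g_x(s)=H_{2x}(s/2)/H_{2x}(0)$. The even function $f(z)=e^{-z^2/2}g_x(2z)$ satisfies
$$f''+(4x+1-z^2)f=0,\qquad f(0)=1,\quad f'(0)=0.$$
The quantity $f'^2+(4x+1-z^2)f^2$ has derivative $-2zf^2$, so it never exceeds $4x+1$. Hence $f^2\le2$ when $2z^2\le4x+1$.

Otherwise, use the inequality $H_k(z)^2\le2^kk!\,e^{z^2}$, valid for all real $z$ (Indritz, 1961). It gives
$$f(z)^2\le4^x\Big/\binom{2x}x\le\sqrt{4x+1}\le2|z|. \qquad∎$$

**Lemma 2.** *Let $G,G'$ be sequences of probability measures on $\{z\in[0,\infty)^2:|z|\le\rho\}$, where $\rho\ge2$. Suppose that $|F_G-F_{G'}|\le\eta$ on the unit disc, with $\eta\log\rho\to0$, and let $0<a\to0$. Fix a Lipschitz function $w$ on $[0,\infty)$ that is constant on $[\pi/2,\infty)$.*

*(i) We have $\int w(a|z|)\,d(G-G')\to0$.*

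*(ii) Fix $\zeta\in(0,1)$ and a Schwartz function $\psi$ with spectrum in $[-1+\zeta,1-\zeta]$. If $w=0$ on $[0,\zeta]$ and $\bar\vartheta$ stays in a compact subset of $(0,\pi/2)$, then*
$$\int w(a|z|)\,\psi\Big(\kappa(a|z|)\,\frac{\phi(z)-\bar\vartheta}a\Big)\,d(G-G')\to0 .$$

*Proof.* For $f(z)=\int e^{\mathrm i\omega\cdot z}\hat f(\omega)\,d\omega$, let $f^s(z)$ be the sum of the four values $f(\pm z_1,\pm z_2)$. Then
$$\Big|\int f^s\,d(G-G')\Big|\le4\eta\int|\hat f|+8\int_{|\omega|>1}|\hat f| .\tag{7}$$

(i) The function $w(|z|)-w(\pi/2)$ is continuous, compactly supported and invariant under reflections. It can therefore be approximated uniformly by $f^s/4$, with $\hat f$ smooth and compactly supported. For small $a$, the spectrum of $f(a\,\cdot)$ lies in the unit disc, and the $L^1$ norm of its transform does not depend on $a$. Apply (7).

(ii) Let $\Psi(t,s)=w(t)\psi(\kappa(t)s)$ for $t>0$. This function is Lipschitz in $(\log t,s)$ and tends to zero as $|s|\to\infty$, uniformly in $t$. Use the rotated coordinates
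$$v=|z|\cos(\phi-\bar\vartheta),\qquad u=|z|\sin(\phi-\bar\vartheta)$$
on the whole plane. Put $f(z)=\Psi(av,u/(av))$ for $v>0$ and $f(z)=0$ otherwise.

On the sector $|\phi-\bar\vartheta|\le\sqrt a$, the function $f$ differs from the integrand by $o(1)$ uniformly. Outside the sector, both are uniformly $o(1)$. The sector eventually lies inside the open quadrant, apart from its vertex. Hence $f^s$ differs from the integrand by $o(1)$ uniformly on the quadrant.

Fix $h\in(0,1)$ and put $c_l=e^{lh}$. Choose a smooth $\chi\ge0$, supported in $(e^{-h},e^h)$, with $\sum_{l\in\mathbb Z}\chi(t/c_l)=1$ for $t>0$. Define
$$f_l(z)=\chi(av/c_l)\;w(c_l)\,\psi\big(u\,\kappa(c_l)/c_l\big).$$
The function $w(t)\psi(u\kappa(t)/t)$ is Lipschitz in $\log t$, uniformly in $u$. So $|f-\sum_lf_l|=O(h)$ uniformly. On $|z|\le\rho$, only the indices with $\zeta<c_l\le e^ha\rho$ contribute, and there are at most $C_h\log\rho$ of them.

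Each $f_l$ is a product of dilates of $\chi$ and $\psi$, so $\int|\hat f_l|\le C_h$. Its spectrum has $|\omega_u|\le1-\zeta$. The part with $|\omega_v|\le\zeta$ therefore lies in the unit disc. The part with $|\omega_v|>\zeta$ has $L^1$ norm at most $C_ha/c_l$. Summing (7) over $l$ gives the bound $C_h'(\eta\log\rho+a)$, which tends to zero. Finally let $h\to0$. ∎

The next construction adapts the interpolation proof of Bernstein's inequality for entire functions (Boas, 1954, Chapter 11).

**Lemma 3.** *Let $0<t<\pi/2$, $p,p'>0$, $\Lambda(t,p,p')\le1$ and $0<\gamma\le1/2$. There are probability measures $\mu,\mu'$ on $\mathbb R$ such that*
$$\mu\{-t\}\ge p-\gamma,\qquad \mu'\{t\}\ge p'-\gamma,$$
*and whose Fourier transforms agree on $[-1+\gamma,1-\gamma]$. Their absolute moments of each order are bounded by constants that depend only on $\gamma$ and the order. In particular, their means are equal.*

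*Proof.* By the intermediate value theorem, there is $u_0\in(t,\pi-t)$ with
$$p\sin(u_0+t)=p'\sin(u_0-t)=:c>0.$$
Put $u_k=u_0+k\pi$, so that $|u_k|>t$ for all $k\in\mathbb Z$. Expand $f(\omega)=pe^{-\mathrm i\omega t}-p'e^{\mathrm i\omega t}$ in the orthogonal basis $\{e^{\mathrm i\omega u_k}\}$ of $L^2[-1,1]$. The coefficients are
$$c_k=p\,\frac{\sin(u_k+t)}{u_k+t}-p'\,\frac{\sin(u_k-t)}{u_k-t}=(-1)^{k+1}\frac{2ct}{u_k^2-t^2}.$$
They are absolutely summable, so the expansion holds on the closed interval. Their signs alternate, so evaluation at $\omega=1$ gives $\sum_k|c_k|=|f(1)|$. Thus
$$\sigma_0=p\delta_{-t}-p'\delta_t-\sum_kc_k\delta_{u_k}$$
has total variation $2\Lambda(t,p,p')\le2$, and its transform vanishes on $[-1,1]$.

Let $\sigma=W_\gamma\sigma_0$. Its transform vanishes on $[-1+\gamma,1-\gamma]$, so its positive and negative parts have equal mass, at most one. Let $\mu$ and $\mu'$ be these two parts, each completed to a probability measure by an atom at zero. The bounds on the atoms follow from $W_\gamma(\pm t)\ge1-\gamma$. The moment bounds follow from the decay of $W_\gamma$. ∎

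The last lemma writes Poisson probabilities as squared moduli of analytic functions, as in the theory of coherent states (Glauber, 1963).

**Lemma 4.** *For $v\in\mathbb R$ and $U\in\mathbb C$, let $\mathsf p_U$ be the joint mass function of independent Poisson variables with means $|v+U|^2/2$ and $|v-U|^2/2$. Let $Z$ be a rotation-invariant complex random variable such that $|Z|^2$ has density $2(1+s)^{-3}$ on $(0,\infty)$; thus $\mathbb E|Z|^2=1$. Let $\sigma$ be a signed measure on $\mathbb R$ whose Fourier transform vanishes on $[-T,T]$. Suppose that $\int(1+u^2)^L\,d|\sigma|\le K$ for an integer $L>3$. Then, pointwise on $\mathbb N^2$,*
$$\Big|\int\mathsf p_u\,d\sigma(u)\Big|\le C_LK\,e^{-(1-3/L)T^2/8}\;\mathbb E\,\mathsf p_Z .$$

*Proof.* Fix a pair of counts $(x_1,x_2)$. At this pair, $\mathsf p_U=e^{-|U|^2}|\Xi(U)|^2$, where $\Xi(U)$ is a positive multiple of $(v+U)^{x_1}(v-U)^{x_2}$. Write $\Xi(U)=\sum_k\xi_kU^k/\sqrt{k!}$, a finite sum with real coefficients. Then
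$$\int\mathsf p_u\,d\sigma=\sum_{k,l}A_{kl}\xi_k\xi_l,\qquad A_{kl}=\int\frac{e^{-u^2}u^{k+l}}{\sqrt{k!\,l!}}\,d\sigma(u).$$
Rotation invariance, followed by Jensen's inequality for a gamma variable of shape $k+1$, gives
$$\mathbb E\,\mathsf p_Z=\sum_kb_k\xi_k^2,\qquad b_k=\int_0^\infty\frac{e^{-s}s^k}{k!}\,\frac{2\,ds}{(1+s)^3}\ge\frac2{(k+2)^3}.$$
Put $w_{kl}=(k+2)(l+2)$. By the Cauchy–Schwarz inequality,
$$\Big|\int\mathsf p_u\,d\sigma\Big|\le\Big(\sum_{k,l}A_{kl}^2w_{kl}^3\Big)^{1/2}\,\mathbb E\,\mathsf p_Z .$$

It remains to bound the weighted sum. Summing the exponential series and using the gap in the transform of $\sigma$,
$$\sum_{k,l}A_{kl}^2=\iint e^{-(u-u')^2}d\sigma(u)\,d\sigma(u')=\frac1{2\sqrt\pi}\int\Big|\int e^{\mathrm i\omega u}d\sigma(u)\Big|^2e^{-\omega^2/4}\,d\omega\le K^2e^{-T^2/4}.$$
By Minkowski's inequality and the moments of the Poisson distribution,
$$\Big(\sum_{k,l}A_{kl}^2w_{kl}^L\Big)^{1/2}\le\int\sum_k\frac{e^{-u^2}u^{2k}}{k!}\,(k+2)^L\,d|\sigma|(u)\le C_LK .$$
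Hölder's inequality gives
$$\sum_{k,l}A_{kl}^2w_{kl}^3\le\Big(\sum_{k,l}A_{kl}^2\Big)^{1-3/L}\Big(\sum_{k,l}A_{kl}^2w_{kl}^L\Big)^{3/L},$$
which completes the proof. ∎
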